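# ON A BLOCK TRIANGULAR SPLITTING FOR SADDLE POINT PROBLEMS WITH A BLOCK DIAGONAL LEADING MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh, Abdolmaleki and Karimi in (J. Appl. Math. & Informatics 36 (2018) 459-474) computed the eigenvalues of a two-parameter splitting for saddle point problems and gave a sufficient condition for convergence. Their theorem needs an exact solve with an augmented matrix. We replace this solve by one block Gauss–Seidel sweep when the leading matrix has $d$ diagonal blocks, so that $d=1$ is their method. For symmetric positive definite blocks with given spectral bounds, we determine the exact set of possible nonzero eigenvalues for all $d$ and all parameters. Under an upper bound alone, we find the exact region of guaranteed convergence. We also find this region for nonsymmetric positive definite blocks and, for parameter $\theta\ge1$, for strongly monotone blocks. For strongly convex blocks and $\theta=1$, the method is the direct multi-block ADMM, and we give its exact penalty threshold in closed form for all sufficiently large $d$.

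AMS Mathematics Subject Classification: 65F10, 65F50, 90C25.
*Key words and phrases:* Saddle point problem, splitting preconditioner, eigenvalue set, multi-block ADMM.

## 1. Introduction

We study the saddle point problem

$$\mathcal Au\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}\equiv b,\tag{1}$$

where $B\in\mathbb R^{m\times n}$ has full row rank and, until Section 4, $A$ is symmetric positive definite (SPD).

Cao, Jiang and Zheng [2] gave an unconditionally convergent splitting for (1). Salkuyeh, Abdolmaleki and Karimi [11] added a second parameter. Their method, GPIU2, has the splitting matrix

$$\begin{pmatrix}A+\eta\theta B^TB&0\\-(1+\theta)B&\frac1\eta I\end{pmatrix},\qquad\eta,\theta>0.$$

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $BA^{-1/2}$. By [11, Theorem 2.1], the iteration matrix has the eigenvalues $0$ ($n$ times) and $1-\eta\sigma_i^2/(1+\eta\theta\sigma_i^2)$, and the method converges if

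$$\theta>\frac12-\frac1{\eta\sigma_1^2}.\tag{2}$$

After a change of variables, this is the classical step range of the augmented Lagrangian method [4].

In many applications, including both examples of [11], $A$ is block diagonal with $d$ blocks, and the term $\eta\theta B^TB$ destroys this structure. Benzi, Olshanskii and Wang [1] therefore keep only a block triangular part of the augmented matrix in their preconditioner. The same change turns GPIU2 into the direct $d$-block alternating direction method of multipliers (ADMM), with penalty $\delta=\eta\theta$ and dual step $\eta$.

For two quadratic blocks this method converges when $\theta>1/2$ [14]. For three blocks it can diverge [3], and no fixed small ratio of dual step to penalty prevents this [17]. Han and Yuan [6] proved convergence for $\theta=1$ and $\mu_i$-strongly convex blocks if

$$\delta\sigma^2<\frac2{3(d-1)},\qquad\sigma^2=\max_i\|B_i\|^2/\mu_i,\tag{3}$$

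where $B=(B_1,\dots,B_d)$. The papers [9, 13] give sufficient conditions when only $d-1$ or $d-2$ blocks are strongly convex, a case we do not treat.

We obtain conditions that are necessary as well as sufficient. Necessity is meant in the worst case over all problems with given blockwise bounds, $\sigma$ being the upper bound.

* For SPD blocks, Theorems 2.2 and 2.3 give the exact set of nonzero eigenvalues and the exact convergence region for all $d,\eta,\theta$. If $d\le2$ or $\theta\le2/5$, the region is
$$(1-2\theta)(1+2\eta\theta\sigma^2)^d<1+2\theta,\tag{4}$$
which is (2) when $d=1$.
* For $d\ge3$ SPD blocks with spectral ratio $K$, the best worst-case convergence factor is $1-\Theta(1/K)$, with constants depending on $d$ (Theorem 3.1).
* Theorem 4.1 gives the exact region for nonsymmetric positive definite blocks. For $\theta\ge1$ it is also exact for nonlinear strongly monotone blocks.
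* For strongly convex blocks and $\theta=1$, Theorem 5.1 enlarges (3) to $\delta\sigma^2<t_*/d$ with the best possible constant $t_*=5.041\ldots$, and gives the exact threshold for all sufficiently large $d$.

Two ideas are borrowed. The cyclic symmetrization in Theorem 2.2 parallels work on products of projections [12] and on Bargmann invariants [8, 10, 16]. The nonlinear proofs use multipliers in the sense of Zames and Falb [18] and Willems and Brockett [15]; see [7] for their use in optimization.

Section 2 presents the method, its eigenvalues and its convergence region. Section 3 concerns the choice of parameters. Sections 4 and 5 treat monotone and convex blocks, and Section 6 concludes.

## 2. Modification of the method

Let $A=\operatorname{diag}(A_1,\dots,A_d)$, $B=(B_1,\dots,B_d)$ and $\delta=\eta\theta$. Let $L$ be the block lower triangular part of $B^TB$, diagonal blocks included. We consider

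$$u^{k+1}=u^k+\mathcal Q^{-1}(b-\mathcal Au^k),\qquad \mathcal Q=\begin{pmatrix}A+\delta L&0\\-(1+\theta)B&\frac1\eta I\end{pmatrix},\qquad\Upsilon=I-\mathcal Q^{-1}\mathcal A.$$

Each step needs one solve with each matrix $A_i+\delta B_i^TB_i$. With $p^k=y^k-\delta(Bx^k-g)$, the iteration takes the ADMM form

$$\begin{aligned}&A_ix_i^{k+1}+B_i^T\Big[p^k+\delta\Big(\sum_{j\le i}B_jx_j^{k+1}+\sum_{j>i}B_jx_j^k-g\Big)\Big]=f_i,\\&p^{k+1}=p^k+\eta(Bx^{k+1}-g).\end{aligned}\tag{5}$$

For $\sigma>0$ and $0\le\sigma_-\le\sigma$, let $\mathcal C(\sigma_-,\sigma)$ be the class of these problems, of any size, with

$$\sigma_-^2I\preceq B_iA_i^{-1}B_i^T\preceq\sigma^2I,\qquad i=1,\dots,d.$$

Every such problem lies in $\mathcal C(0,\sigma_1)$. Throughout we write

$$s=\delta\sigma_-^2,\quad t=\delta\sigma^2,\quad T_i=\delta B_iA_i^{-1}B_i^T,\quad\Pi(z)=(I+zT_1)\cdots(I+zT_d),\quad z=1-\frac1\lambda.$$

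**Lemma 2.1.** *For $\lambda\ne0,1$,*

$$\det(\lambda I-\Upsilon)=\frac{\lambda^n\det\big[(1+\theta(\lambda-1))\Pi(z)-(1+\theta z)I\big]}{(\theta z)^m\det\Pi(1)}.$$

*Proof.* Put $W=A+z\delta L$. Then $\det W=\det A\det\Pi(z)$ and

$$\mathcal Q(\lambda I-\Upsilon)=\begin{pmatrix}\lambda W&B^T\\-\lambda(1+\theta z)B&\frac{\lambda-1}\eta I\end{pmatrix}.\tag{6}$$

By continuity we may assume that $W$ is nonsingular. Given $u_0$, let $x=-W^{-1}B^Tu_0$ and $u_i=u_0+z\delta\sum_{j\le i}B_jx_j$. Then $A_ix_i=-B_i^Tu_i$, so $u_{i-1}=(I+zT_i)u_i$. Hence $z\delta BW^{-1}B^T=I-\Pi(z)^{-1}$.

The Schur complement in (6), multiplied by $z\delta\Pi(z)$, is therefore the matrix in brackets. It remains to divide by $\det\mathcal Q=\eta^{-m}\det A\det\Pi(1)$. □

For $d=1$ this gives the eigenvalues of [11] with their multiplicities. The number $1$ is never an eigenvalue, because $\mathcal A$ is nonsingular. Since $\lambda-1-z=\lambda z^2$, the number $1-1/\theta$ is never a nonzero eigenvalue. Any other $\lambda\ne0$ is an eigenvalue if and only if

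$$\nu=\frac{1+\theta z}{1+\theta(\lambda-1)}=1-\frac{\theta\lambda z^2}{1+\theta(\lambda-1)}\tag{7}$$

is an eigenvalue of $\Pi(z)$. Note that $\nu\ne1$. Let $\omega_1,\dots,\omega_d$ be the $d$th roots of $\nu$, let $R=|\nu|^{1/d}$, and let $\Delta$ be the convex hull of the $\omega_j$.

**Theorem 2.2.** *Let $d\ge1$ and $\eta,\theta>0$. A number $\lambda\notin\{0,1,1-1/\theta\}$ is an eigenvalue of $\Upsilon$ for some problem in $\mathcal C(\sigma_-,\sigma)$ if and only if there is $\alpha\in[s,t]$ with*

$$1+z\alpha\in\Delta,\qquad R^2\le|1+z\alpha|^2+|z|^2(t-\alpha)(\alpha-s).\tag{8}$$

*Such a problem can be chosen with $m\le2d$ and $A_i=I_m$.*

*Proof.* If $\nu=0$, both statements say that $-1/z\in[s,t]$. Let $\nu\ne0$.

Suppose that $\lambda$ is an eigenvalue. Then there are vectors with $u_{i-1}=(I+zT_i)u_i$ and $u_0=\nu u_d\ne0$. The vectors $w_i=\omega_1^iu_i$ satisfy $w_0=w_d$. Stack $w_1,\dots,w_d$ into $w$, normalized to length one. With $\mathcal T=\operatorname{diag}(T_i)$ and the block cyclic shift $Z$, we get

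$$\omega_1Zw=(I+z\mathcal T)w.\tag{9}$$

The matrix $\omega_1Z$ is normal with eigenvalues $\omega_j$. Thus $\alpha=w^*\mathcal Tw\in[s,t]$ satisfies $1+z\alpha\in\Delta$. Taking norms in (9) gives

$$R^2=|1+z\alpha|^2+|z|^2\|(\mathcal T-\alpha I)w\|^2.$$

Since $(tI-\mathcal T)(\mathcal T-sI)\succeq0$, we have $\|(\mathcal T-\alpha I)w\|^2\le(t-\alpha)(\alpha-s)$. This proves (8).

Conversely, assume (8). Put $U=R^{-1}\operatorname{diag}(\omega_j)$ and choose a unit vector $e\in\mathbb C^d$ with $Re^*Ue=1+z\alpha$, where $R$ is the radius defined above. Then $(RU-I)e/z=\alpha e+e'$, with $e'\perp e$ and

$$r^2:=\|e'\|^2=\frac{R^2-|1+z\alpha|^2}{|z|^2}\le(t-\alpha)(\alpha-s).$$

If $r=0$, let $T=\alpha I$. Otherwise let $T$ act as $\begin{pmatrix}\alpha&r\\r&s+t-\alpha\end{pmatrix}$ on the orthonormal pair $e,e'/r$, and as $\alpha I$ on its orthogonal complement. Then $T$ is Hermitian, $sI\preceq T\preceq tI$ and $(I+zT)e=RUe$.

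The matrices $T_i=U^{d-i}TU^{i-d}$ and vectors $u_i=(RU)^{d-i}e$ satisfy $u_{i-1}=(I+zT_i)u_i$ and $u_0=\nu u_d$. Replace the $T_i$ by their real forms of order $2d$, which are simultaneously unitarily similar to $T_i\oplus\overline{T_i}$. Then restrict them to the orthogonal complement of their common kernel. The eigenvalue $\nu$ of $\Pi(z)$ survives, because $\nu\ne1$. Now $A_i=I$ and $B_i=(T_i/\delta)^{1/2}$ define the required problem, and $B$ has full row rank. □

The worst-case spectral radius over $\mathcal C(\sigma_-,\sigma)$ is thus the supremum of $|\lambda|$ under the scalar conditions (8), or zero if they have no solution.

To describe when it is below one, take $c\ge0$ with $(\theta,c)\ne(\frac12,0)$. Define $\ell>0$ and $\chi\in[0,\pi]$ by

$$e^{\ell+\mathrm i\chi}=\frac{(2\theta+1-\mathrm ic)(1+\mathrm ic)}{(2\theta-1-\mathrm ic)(1-\mathrm ic)}.$$

For $d\ge3$ put

$$F(c)=\frac{2\,(R\cos\frac\pi d-\cos\beta)}{(R^2-1)(\cos\beta+c\sin\beta)},\qquad R=e^{\ell/d},\quad\beta=\frac\chi d.$$

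**Theorem 2.3.** *Let $\eta,\theta>0$. Then $\rho(\Upsilon)<1$ for every problem in $\mathcal C(0,\sigma)$ if and only if*

*(i) inequality (4) holds, when $d\le2$ or $\theta\le2/5$;*

*(ii) $(1+\eta\theta\sigma^2)\max_cF(c)<1$, when $d\ge3$.*

*The maximum in (ii) exists and lies in $(0,1)$.*

*Proof.* We first reduce the question to the unit circle. Let $(x;y)$ be an eigenvector with $|\lambda|\ge1$. By (6), $x\ne0$ and

$$x^*Ax+z\delta\,x^*Lx+\Big(\frac\eta{\lambda-1}+\frac\delta\lambda\Big)\|Bx\|^2=0.$$

Here $|z|\le2$ and $\operatorname{Re}\frac1{\lambda-1}\ge-\frac12$. So the equation is impossible once $A$ is multiplied by a large enough factor. Such scalings stay in $\mathcal C(0,\sigma)$. By continuity of eigenvalues, all problems in the class converge if and only if none has an eigenvalue of modulus one.

By conjugation it suffices to take $\lambda=e^{\mathrm i\varphi}$ with $0<\varphi\le\pi$. Put $c=\cot(\varphi/2)$. Then $z=2/(1-\mathrm ic)$, $|z|^2=2\operatorname{Re}z$ and

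$$\nu=\frac{1+\theta z}{1-\theta\bar z}=-e^{\ell+\mathrm i\chi}.$$

For $c>0$ the numerator and denominator have the same positive imaginary part, and the numerator lies further right. Hence $0<\chi<\pi$. Explicitly,

$$\ell=\int_{2\theta-1}^{2\theta+1}\frac{r\,dr}{c^2+r^2},\qquad\pi-\chi=\int_{-1}^1\frac{c\,dr}{c^2+r^2}-\int_{2\theta-1}^{2\theta+1}\frac{c\,dr}{c^2+r^2}\le\frac{2(2\theta+1)^2}{c^3}.\tag{10}$$

In particular $c\ell\le1$. For $s=0$, condition (8) becomes

$$\alpha>0,\qquad1+z\alpha\in\Delta,\qquad R^2-1\le|z|^2\alpha(1+t).\tag{11}$$

The bound $\alpha\le t$ follows from (11), since $|1+z\alpha|\le R$.

*The case $d\le2$.* For $c>0$, the set $\Delta$ misses the open first quadrant, which contains $1+z\alpha$. For $c=0$ we have $z=2$ and $\nu=(1+2\theta)/(1-2\theta)$. Then $1+2\alpha\in\Delta$ requires $\theta<1/2$, and the largest such $\alpha$ is $(R-1)/2$. So (11) is solvable exactly when $\theta<1/2$ and $R\le1+2t$, that is, when (4) fails.

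*The case $d\ge3$.* The polygon $\Delta$ lies in the half-plane $\operatorname{Re}(e^{-\mathrm i\beta}w)\le R\cos(\pi/d)$. The boundary line contains the edge joining the vertices with arguments $\beta\pm\pi/d$. Hence $1+z\alpha\in\Delta$ implies

$$\alpha\le\alpha_+:=\frac{(1+c^2)(R\cos\frac\pi d-\cos\beta)}{2(\cos\beta+c\sin\beta)}=\frac{(R^2-1)F(c)}{|z|^2}.\tag{12}$$

We claim that $1+z\alpha_+\in\Delta$ if $\alpha_+>0$. The derivative of $\log(1+z\alpha)$ in $\alpha$ is $2/(2\alpha+1-\mathrm ic)$. Therefore

$$0\le\arg(1+z\alpha)\le c\log|1+z\alpha|\qquad(\alpha\ge0).$$

So the ray $1+z\alpha$ leaves the disc $|w|\le R$ at an argument in $[0,1/d]\subset[\beta-\pi/d,\beta+\pi/d]$. It thus meets the boundary line within the closed disc, that is, on the edge. This proves the claim. Consequently (11) is solvable if and only if $(1+t)F(c)\ge1$.

Since $\beta\le\pi/d$,

$$F(c)\le\frac2{(R+1)(1+c\tan\beta)}<1.\tag{13}$$

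As $c\to\infty$ this bound tends to $0$. By (10), $\ell\sim4\theta/c^2$ and $\pi-\chi=O(c^{-3})$, so $F(c)>0$ for large $c$. If $\theta=1/2$, then $F(c)\to0$ as $c\to0$. Hence the maximum exists in $(0,1)$, and (ii) follows.

*The case $d\ge3$, $\theta\le2/5$.* Let $R_0$ be the value of $R$ at $c=0$. Then $F(0)=2/(R_0+1)$, and $(1+t)F(0)<1$ is (4). We show that $F(c)\le F(0)$.

We have $\pi-\chi\le\arg(1-\theta+\theta\lambda)\le\arcsin\frac23$, so $\chi>2.4$. The arithmetic–geometric mean inequality gives $3.3+10c^2\ge11.4c$ and $1.5+6c^3\ge4.5c$. Hence

$$(1+c\tan\beta)^{2d}\ge(1+0.8c)^6\ge1+4.8c+9.6c^2+10c^3+6c^4\ge1+25c^2.$$

Also $(R_0/R)^{2d}\le1+c^2/(1-2\theta)^2\le1+25c^2$. Thus $R(1+c\tan\beta)\ge R_0$, and (13) gives $F(c)\le F(0)$. □

**Remark 2.1.** For $d\le2$, every $\eta>0$ is allowed when $\theta\ge1/2$, as in [11, Remark 2.1]. For $d\ge3$, no value of $\theta$ has this property.

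## 3. Selection of the parameters

Let $\sigma_->0$ and $K=\sigma^2/\sigma_-^2$. The best convergence factor that a choice of parameters can guarantee is

$$\varrho_d(K)=\inf_{\eta,\theta>0}\ \sup_{\mathcal C(\sigma_-,\sigma)}\rho(\Upsilon).$$

It is known that $\varrho_1(K)=0$ [2] and $\varrho_2(K)\le\sqrt K/(1+\sqrt K)$ [5]. The next theorem shows that the square root is lost from three blocks on, however both parameters are tuned.

**Theorem 3.1.** *For every $d\ge3$ there is a constant $C_d$ such that, for all $K\ge1$,*

$$1-\frac{C_d}K\le\varrho_d(K)\le\frac{K-1}{K+1}.$$

*Proof.* Take $\eta=2/(d\sigma^2+d\sigma_-^2)$. At $\theta=0$ the method is the Uzawa iteration, whose spectral radius is $\rho(I-\eta BA^{-1}B^T)\le(K-1)/(K+1)$. By Theorem 2.2, the supremum may be taken over a compact set of problems that does not depend on $\theta$. Letting $\theta\to0$ proves the upper bound.

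For the lower bound we may assume that $K$ is large. All constants below depend only on $d$. We first find $\alpha_0>0$ and $C\ge12$ such that some problem has $\rho(\Upsilon)\ge1$ whenever $s\le\alpha_0$ and $t\ge C\theta$.

If $\theta\le2/5$, take $T_i=tI$. At $\lambda=-1$ we have $(1+zt)^d\ge1+20\theta\ge\nu$. As $\lambda$ decreases to $1-1/\theta$, we have $\nu\to+\infty$. So there is an eigenvalue $\lambda\le-1$.

If $\theta\ge2/5$, take the point of the unit circle with $c=\Lambda\theta$. By (10), uniformly in $\theta$,

$$\ell=4\theta c^{-2}\big(1+O(\Lambda^{-2})\big),\qquad\pi-\chi=O(\ell/\Lambda).$$

Moreover $(\ell/2-(\pi-\chi))/d\le R\cos(\pi/d)-\cos\beta\le R-1$. Fix a large $\Lambda$. Then (12) gives positive constants with $2\alpha_0\le\alpha_+\le\alpha_1$ and $(R^2-1)/|z|^2\le C_1\theta$. For large $C$,

$$(t-\alpha_+)(\alpha_+-s)\ge(C\theta-\alpha_1)\alpha_0\ge C_1\theta.$$

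Since $|1+z\alpha_+|\ge1$, condition (8) holds with $\alpha=\alpha_+$. Two cases remain.

Suppose that $t\ge C\theta$ and $s>\alpha_0$, so that $t>\alpha_0K$. Take $T_i=tI$. For $|z|\le3/t$ we have $\theta|\lambda-1|\le1/2$, and (7) gives $|\nu-1|\le3/t$. By Rouché's theorem, the equation $(1+zt)^d=\nu$ has a root with $zt$ close to $e^{2\pi\mathrm i/d}-1$. The corresponding eigenvalue satisfies $|\lambda|\ge1-3/t\ge1-3/(\alpha_0K)$.

Suppose that $t<C\theta$, and take $T_i=sI$. The eigenvalue equation is

$$(1+\theta(\lambda-1))\big((1+zs)^d-1\big)+\theta\lambda z^2=0.$$

Its left side is negative just to the left of $\lambda=1$. It is nonnegative at $\lambda=1-\min\{ds,1\}/\theta$: the first term vanishes if $ds\ge1$, and Bernoulli's inequality applies if $ds<1$. So there is an eigenvalue $\lambda\ge1-ds/\theta\ge1-dC/K$. □

## 4. Nonsymmetric and nonlinear blocks

We now allow each $A_i$ to be a maximal monotone operator. Let $\mathcal M(\sigma)$ be the class of solvable problems

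$$f\in A(x)+B^Ty,\qquad Bx=g,$$

such that each $A_i-H_i$ is monotone for some SPD matrix $H_i$ with $B_i^TB_i\preceq\sigma^2H_i$. The iteration (5), read as an inclusion, is well defined. This class contains $\mathcal C(0,\sigma)$, its nonsymmetric positive definite analogue, and the strongly convex problems in (3). Put

$$\gamma_j=\frac z{\omega_j-1},\qquad\kappa_d(\theta)=\sup\big\{\operatorname{Re}\gamma_j:\ 1\le j\le d,\ |\lambda|=1,\ \lambda\ne1,\,1-1/\theta\big\}.$$

**Theorem 4.1.** *Let $d\ge1$ and $\eta,\theta>0$. The iteration converges to a solution, from every starting point, for all linear problems in $\mathcal M(\sigma)$ if and only if $\eta\theta\sigma^2\kappa_d(\theta)<1$. If $\theta\ge1$, the same condition is necessary and sufficient for the whole class $\mathcal M(\sigma)$.*

The nonlinear part needs a lemma. Let $\theta\ge1$ and $\zeta=1/\lambda=1-z$. Then

$$\nu=\zeta h(\zeta),\qquad h(\zeta)=\frac{1+\theta z}{1+(\theta-1)z},\qquad h(1)=1.$$

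The function $h$ is analytic and has no zeros near the closed unit disc. All scalar functions of $\zeta$ used as filters below are analytic there and have real coefficients.

Let $\mathcal K$ consist of the functions $G=g_0-\sum_{j\ge1}g_j\zeta^j$ with all $g_j\ge0$ and $G(1)>0$. They have no zeros in the closed disc. Call a pair $(\widetilde G,G)\in\mathcal K^2$ *admissible* if all nonconstant Laurent coefficients of $\widetilde G(\zeta)G(1/\zeta)$ are nonpositive. If $g_1\ge g_2\ge\cdots$, then $(G,G)$ is admissible, because

$$-g_0g_j+\sum_{l\ge1}g_lg_{l+j}\le-g_jG(1)\le0\qquad(j\ge1).\tag{14}$$

**Lemma 4.2.** *Let $\theta\ge1$ and $t\kappa<1$. Let $M(1)=G_0(1)=1$, let $\operatorname{Re}M>0$ on the unit circle, and put $G_i=G_0h^{i/d}$. Suppose that $(MG_i,G_i)$ is admissible for $i=1,\dots,d$, and that*

$$\operatorname{Re}\big[M(\zeta)(\kappa-\gamma_j)\big]\ge0\qquad(|\zeta|=1,\ \zeta\ne1,\ 1\le j\le d).\tag{15}$$

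*Then the iteration converges to a solution for every problem in $\mathcal M(\sigma)$ whose blocks are subdifferentials of closed proper convex functions. If $M\equiv1$, it does so for every problem in $\mathcal M(\sigma)$.*

*Proof.* Fix a solution $(x^*,y^*)$. Put $e_i^k=x_i^k-x_i^*$, $v_i^k=B_ie_i^k$ and

$$u_i^{k+1}=p^k-y^*+\delta\Big(\sum_{j\le i}v_j^{k+1}+\sum_{j>i}v_j^k\Big),\qquad w_i^k=-B_i^Tu_i^k-H_ie_i^k.$$

By (5), the pairs $(e_i^k,w_i^k)$, $k\ge1$, and $(0,0)$ lie in one monotone graph. In the convex case it is the graph of $\partial\Psi_i$, where $\Psi_i\ge\Psi_i(0)=0$ is convex.

We identify a sequence with its series $\sum_{k\ge1}e^k\zeta^{k-1}$. The symbol $\langle\cdot,\cdot\rangle_N$ denotes the inner product of the first $N$ terms. A hat denotes multiplication of block $i$ by $G_i$.

*Step 1: an inequality for each block.* Let $\mathbf F$ and $\mathbf G$ be the $N\times N$ lower triangular Toeplitz matrices of $MG_i$ and $G_i$, and let $\mathbf S=\mathbf F^T\mathbf G$. Each off-diagonal entry of $\mathbf S$ is a nonconstant Laurent coefficient of $M(\zeta)G_i(\zeta)G_i(1/\zeta)$, with some nonnegative terms omitted. So it is nonpositive. The vector $\mathbf G\mathbf1$ is nonnegative and nonincreasing, whence $\mathbf S\mathbf1\ge0$. Likewise $\mathbf S^T\mathbf1\ge0$.

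In the convex case, $\langle w_i^k,e_i^l\rangle\le\Psi_i^*(w_i^k)+\Psi_i(e_i^l)$ with equality for $k=l$. Since $\Psi_i,\Psi_i^*\ge0$,

$$\langle M\hat w_i,\hat e_i\rangle_N=\sum_{k,l}\mathbf S_{kl}\langle w_i^k,e_i^l\rangle\ge\sum_{k,l}\mathbf S_{kl}\big(\Psi_i^*(w_i^k)+\Psi_i(e_i^l)\big)\ge0.$$

If $M\equiv1$, then $\mathbf S$ is symmetric and the left side equals

$$\sum_k(\mathbf S\mathbf1)_k\langle w_i^k,e_i^k\rangle-\sum_{k<l}\mathbf S_{kl}\langle w_i^k-w_i^l,e_i^k-e_i^l\rangle,$$

which is nonnegative by monotonicity alone. In both cases, summing over $i$ with $H=\operatorname{diag}(H_i)$ gives

$$\langle M\hat u,\hat v\rangle_N+\langle MH\hat e,\hat e\rangle_N\le0.\tag{16}$$

*Step 2: the linear part.* Put $\vartheta=1+\zeta/(\theta z)$, so that $\vartheta-z=\nu\vartheta$. By (5),

$$u_i=\delta\vartheta\Big(\sum_{j\le i}v_j+\nu\sum_{j>i}v_j\Big)+\frac{p^0-y^*}{1-\zeta}+\delta\sum_{j>i}v_j^0.$$

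Let $Z_\zeta$ be the $d\times d$ matrix with ones on the subdiagonal, $\zeta$ in position $(1,d)$, and zeros elsewhere. Multiplying block $i$ by $MG_i$ gives

$$M\hat u=\delta M\Gamma\hat v+\mathbf1\otimes\frac{p^0-y^*}{1-\zeta}+\xi,\qquad\Gamma=\vartheta\sum_{l=0}^{d-1}(h^{1/d}Z_\zeta)^l,$$

where $\xi$ is a fixed square summable sequence.

On the unit circle $Z_\zeta$ is unitary. Hence $\Gamma$ is normal there, with eigenvalues $\vartheta(1-\nu)/(1-\omega_j)=-\gamma_j$. Let $J$ be the all-ones matrix, and put

$$E=M(\Gamma+\kappa I)-\frac{1+\zeta}{2\theta(1-\zeta)}J.$$

The poles at $\zeta=1$ cancel, so $E$ is analytic near the closed disc. The subtracted term is skew-Hermitian on the circle. By (15), the Hermitian part of $E$ is therefore positive semidefinite there. Parseval's identity, applied to $\hat v$ truncated after $N$ terms, gives $\langle E\hat v,\hat v\rangle_N\ge0$.

With $\Sigma_N=\sum_{k\le N}\sum_i\hat v_i^k$ we have $\langle\frac{1+\zeta}{1-\zeta}J\hat v,\hat v\rangle_N=\|\Sigma_N\|^2$. So (16) yields

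$$\frac\eta2\|\Sigma_N\|^2+\langle p^0-y^*,\Sigma_N\rangle+\langle\xi,\hat v\rangle_N+\langle MH'\hat e,\hat e\rangle_N\le0,$$

where $H'=\operatorname{diag}(H_i-\delta\kappa B_i^TB_i)$. This matrix is SPD because $t\kappa<1$.

The sum of the first two terms is bounded below. The last term is at least a positive multiple of $\langle\hat e,\hat e\rangle_N$. Hence $\hat e$ is square summable, and so is $e$. In particular $x^k\to x^*$.

*Step 3: the multipliers.* Monotonicity gives $\sum_i\langle u_i^{k+1},v_i^{k+1}\rangle\le0$. Therefore

$$\|p^{k+1}-y^*\|^2\le\|p^k-y^*\|^2+O\big(\|e^k\|^2+\|e^{k+1}\|^2\big),$$

and $p^k$ is bounded. The graph of $A$ is closed, so any cluster point $\bar p$ gives a solution $(x^*,\bar p)$. The last inequality with $y^*=\bar p$ shows that $p^k\to\bar p$. Hence $y^k\to\bar p$. □

*Proof of Theorem 4.1.* Lemma 2.1 and the reduction to the unit circle do not use symmetry. For a linear problem in $\mathcal M(\sigma)$, put $x=A_i^{-1}B_i^Tw$. Then

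$$\operatorname{Re}w^*T_iw=\delta\operatorname{Re}x^*A_ix\ge\|T_iw\|^2/t,$$

that is, $\|T_i-\frac t2I\|\le\frac t2$.

Let $\lambda$ be an eigenvalue of modulus one. By (9), the normal matrix $(\omega_1Z-I)/z$ has an eigenvalue $1/\gamma_j$ within $t/2$ of $t/2$. This means $\operatorname{Re}\gamma_j\ge1/t$.

Conversely, let $\operatorname{Re}\gamma_j\ge1/t$. Take $B_i=I_2$, and let $A_i$ be the real $2\times2$ form of the number $\delta\gamma_j$. This problem lies in $\mathcal M(\sigma)$. It has the eigenvalue $\lambda$, because $(1+z/\gamma_j)^d=\nu$.

To settle the case of equality, we check that a positive supremum $\kappa_d(\theta)$ is attained. As $\lambda\to1$, the root $\omega_j$ near $1$ gives

$$\operatorname{Re}\gamma_j=d\operatorname{Re}\frac z{\nu-1}+o(1)=d\Big(\frac1{2\theta}-1\Big)+o(1),$$

and the other $\gamma_j$ tend to $0$. The limit is positive only for $\theta<1/2$. In that case it is at most the value $2/(\nu^{1/d}-1)$ taken at $\lambda=-1$. For $\theta=1/2$, all $\gamma_j\to0$ as $\lambda\to-1$. This proves the linear statement.

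Now let $\theta\ge1$. Then $h$ is a positive multiple of $(1-r_1\zeta)/(1-r_0\zeta)$, where $0\le r_0=1-1/\theta<r_1=\theta/(1+\theta)<1$. For $0<\alpha<1$, Cauchy's formula gives

$$\Big(\frac{1-r_1\zeta}{1-r_0\zeta}\Big)^\alpha=1-\frac{\sin\pi\alpha}\pi\int_{r_0}^{r_1}\Big(\frac{r_1-r}{r-r_0}\Big)^\alpha\frac{\zeta\,dr}{1-r\zeta}.$$

Thus $h^\alpha\in\mathcal K$ with $g_1\ge g_2\ge\cdots$, and this is clear for $\alpha=1$. By (14), Lemma 4.2 applies with $M=G_0=1$ and $\kappa=\kappa_d(\theta)$. □

## 5. Strongly convex blocks

In this section $\theta=1$, so (5) is the direct ADMM with penalty $\eta$. Call a problem in $\mathcal M(\sigma)$ *convex* if its blocks are subdifferentials of closed proper convex functions. Put

$$t_*=\frac{\pi^2+\log^23}{2\log3}=5.0411\ldots,\qquad\bar t_d=\frac{3^{2/d}-2\cdot3^{1/d}\cos\frac\pi d+1}{2\,(3^{1/d}\cos\frac\pi d-1)}.$$

Then $d\,\bar t_d\to t_*$ as $d\to\infty$.

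**Theorem 5.1.** *Let $\theta=1$.*

*(i) For every $d$, the iteration converges to a solution for all convex problems in $\mathcal M(\sigma)$ and all starting points if $\eta\sigma^2<t_*/d$.*

*(ii) There is $d_0$ such that, for $d\ge d_0$, this convergence holds if and only if $\eta\sigma^2<\bar t_d$.*

*In particular, the constant $t_*$ in (i) cannot be increased.*

The proof rests on a scalar inequality. For $\lambda=e^{\mathrm i\varphi}$ with $0<\varphi\le\pi$, put $\varepsilon=\pi-\varphi$ and $q=1-\cos\varepsilon$. Then

$$z=2-q+\mathrm i\sin\varepsilon,\quad\nu=1-z^2,\quad\ell=\tfrac12\log(9-4q),\quad\chi=\varepsilon+\arctan\frac{\sin\varepsilon}{3-q}.$$

The roots $\omega_j$ are $e^{(\ell+\mathrm i\Omega)/d}$, with $\Omega\in\chi+\pi+2\pi\mathbb Z$ and $|\Omega|\le d\pi$. For $0<\tau\le0.24$ write $z(1-\mathrm i\tau\sin\varepsilon)=X+\mathrm iY$, so that

$$X=(2-q)(1+\tau q)\ge0,\qquad Y=(1-2\tau+\tau q)\sin\varepsilon\ge0.$$

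Finally put

$$D=\ell^2+\Omega^2-t'(\ell X+\Omega Y),\qquad\tau_*=\frac12-\frac4{3t_*}=0.2355\ldots$$

**Lemma 5.2.** *For $(t',\tau)=(t_*,\tau_*)$ we have $D\ge0$ for all $\varepsilon\in[0,\pi)$ and all $\Omega\in\chi+\pi+2\pi\mathbb Z$. Moreover $D\ge q/200$ when $q\le7/6$.*

*For each $\varepsilon_0\in(0,1)$ there is a neighbourhood of $(t_*,\tau_*)$ in which $D\ge0$ whenever $\varepsilon\ge\varepsilon_0$ or $\Omega\ne\chi\pm\pi$.*

*Proof.* Let $(t',\tau)=(t_*,\tau_*)$, $\ell_0=\log3$ and $b_*=t_*\tau_*/2=0.5936\ldots$. Then

$$W:=\tfrac12t_*Y=\big(\tfrac43+b_*q\big)\sin\varepsilon,\qquad t_*X=2t_*-\tfrac83q-2b_*q^2.$$

We have $D=(\Omega-W)^2-S$, where $S=t_*\ell X-\ell^2+W^2$. Put $\mu=\chi-W$. Since $0\le W<\pi$, we have $|\Omega-W|\ge\pi-|\mu|\ge0$. For $\Omega\ne\chi\pm\pi$ we even have $|\Omega-W|\ge2\pi$.

*The range $0\le q\le7/6$.* Here $t_*X>2\ell_0$. Use $-\ell^2\le\ell_0^2-2\ell_0\ell$, then $\ell\le\ell_0-\frac29q-\frac4{81}q^2$ and $\sin^2\varepsilon=q(2-q)$. Expanding, and rounding the coefficients in the safe direction, gives

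$$S\le\pi^2-V(q),\qquad V(q)=1.12q-0.29q^2+0.48q^3+0.29q^4\ge1.076q.$$

The polynomial $V$ is increasing, and $D\ge V(q)-2\pi|\mu|$. Next,

$$\frac{d\mu}{d\varepsilon}=q\Big(2b_*q-3b_*+\frac43-\frac2{27-12q}\Big)\ge-q(0.61-1.18q)\ge-0.17\sin\varepsilon.$$

For $q\le1$ the last step uses $\sqrt q\,(0.61-1.18q)\le0.17$ and $\sqrt q\le\sin\varepsilon$. For $q\ge1$ it is trivial. Hence $\mu\ge-0.17q$, which gives $D\ge q/200$ wherever $\mu\le0$.

The factor in parentheses increases with $q$, so $\mu$ first decreases from $0$ and then increases. At $q=0.6,\ 1,\ 7/6$ its values are less than $0,\ 0.11,\ 0.24$, respectively. Also

$$V(0.6)>0.708>2\pi(0.11)+0.01,\qquad V(1)=1.6>2\pi(0.24)+0.01.$$

Thus $D\ge q/200$ on the whole range. For $\Omega\ne\chi\pm\pi$ we get $D\ge3\pi^2$.

*The range $7/6\le q<2$.* Here $\chi>2.23$ and $t_*\ell X<4$. By the Cauchy–Schwarz inequality, $W\le1.93\sin\varepsilon+0.6|\cos\varepsilon|<2.03$. For $\Omega\ge\chi+\pi$ this gives $D\ge\Omega(\Omega-2W)-4>2$.

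For $\Omega\le\chi-\pi$, the imaginary part of $\nu=1-z^2$ gives

$$|\Omega|\ge\sin(\pi-\chi)=\sinh\ell\,\sin\varepsilon\ge\ell\sin\varepsilon.$$

Consequently, for any $t'>0$ and $0<\tau\le0.24$,

$$\frac D{(2-q)\ell}\ge\frac\ell{2-q}\big(2-(q-1)^2\big)+t'q(1-2\tau+\tau q)-t'(1+\tau q).\tag{17}$$

By concavity of the logarithm, $\ell/(2-q)\ge0.879$. At $(t_*,\tau_*)$ the right side of (17) is therefore at least

$$0.879\big(2-(q-1)^2\big)+\tfrac83q+2b_*q(q-1)-t_*.$$

This increases with $q$ and exceeds $0.03$ at $q=7/6$.

For $\varepsilon\ge\varepsilon_0$ or $\Omega\ne\chi\pm\pi$, we have thus bounded either $D$ or the right side of (17) below by a positive constant. Since $\ell,X,Y$ are bounded, only bounded values of $\Omega$ matter. The bounds therefore persist for $(t',\tau)$ near $(t_*,\tau_*)$. □

*Proof of Theorem 5.1.* *Step 1: the filters.* We first show that the iteration converges for convex problems if, for some $0<\tau\le0.24$ and some $\kappa$ with $t\kappa<1$,

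$$\operatorname{Re}\frac{X+\mathrm iY}{\omega_j-1}\le\kappa\qquad\text{for all }j\text{ and }\varepsilon.\tag{18}$$

Write $\tau=2a/(1-a^2)$ with $0<a\le0.12$. Here $h=2-\zeta$. For $a_1<1$ close to $1$, take

$$M=\frac{1-a}{1+a}\cdot\frac{1+a\zeta}{1-a\zeta},\qquad G_0=\frac{1-a_1\zeta}{(1-a_1)(2-\zeta)}.$$

On the circle, $M$ is a positive multiple of $1-\mathrm i\tau\sin\varphi$. So (15) is (18), and only admissibility has to be checked.

For $0\le\alpha<1$, Euler's beta integral writes $(1-\zeta/2)^{-\alpha}$ as an average of the functions $1/(1-r\zeta)$ with $0\le r\le1/2$. Hence $G_i$ is a positive multiple of an average of the functions

$$1-(a_1-r)\sum_{j\ge1}r^{j-1}\zeta^j.$$

So $G_i\in\mathcal K$ with $g_1\ge g_2\ge\cdots$. By (14), both $G_i$ and $G_i(\zeta)G_i(1/\zeta)$ have the form $c_0-\sum_{j\ne0}c_j\zeta^j$ with all $c_j\ge0$.

Multiplication by $(1+a\zeta)/(1-a\zeta)=1+2\sum_{l\ge1}a^l\zeta^l$ keeps the nonconstant coefficients nonpositive if $c_1\ge2ac_0$. Indeed, for $j\ge1$ the new coefficient of $\zeta^j$ is at most $2a^jc_0-a^{j-1}c_1$. For $j<0$ it is a sum of nonpositive terms.

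For $G_i$ we have $c_1/c_0\ge a_1-1/2$. For $G_i(\zeta)G_i(1/\zeta)$, the ratio $c_1/c_0$ is the mean of $-\cos\varphi$ on $[0,\pi]$ with weight $|G_0|^2|h|^{2i/d}$. Both $-\cos\varphi$ and $|h|$ increase with $\varphi$. By Chebyshev's integral inequality, this mean is at least the mean with weight $|G_0|^2$. The latter tends to $1/4$ as $a_1\to1$.

Since $2a\le0.24$, all pairs $(MG_i,G_i)$ are admissible for $a_1$ close to $1$. Lemma 4.2 applies.

*Step 2: comparison with the limit $d\to\infty$.* For $\operatorname{Re}w>0$, $|\operatorname{Im}w|\le\pi$ and $X,Y\ge0$, we claim that

$$\operatorname{Re}\frac{X+\mathrm iY}{e^w-1}\le\max\Big\{0,\ \operatorname{Re}\frac{X+\mathrm iY}w\Big\}.\tag{19}$$

The function $1/(e^w-1)-1/w$ is analytic on the half-strip $\operatorname{Re}w\ge0$, $0\le\operatorname{Im}w\le\pi$, and vanishes at infinity. On the boundary its real part is nonpositive and its imaginary part is nonnegative. By the maximum principle the same holds inside. This proves (19) for $\operatorname{Im}w\ge0$.

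For $\operatorname{Im}w<0$, write $1/(e^w-1)=p_1+\mathrm iq_1$ and $1/w=p_2+\mathrm iq_2$. By conjugation, $0\le q_1\le q_2$. The number $(e^w-1)/w=\int_0^1e^{rw}dr$ has nonpositive imaginary part, so $p_1q_2\le q_1p_2$. Hence $Xp_1-Yq_1\le(q_1/q_2)(Xp_2-Yq_2)$, which proves (19).

Take $w=(\ell+\mathrm i\Omega)/d$. By (19), wherever $D\ge0$ the left side of (18) is at most $d/t'$. Lemma 5.2 and Step 1 now prove (i).

*Step 3: large $d$.* For $\varepsilon$ near $0$, of either sign, put

$$\Phi_d(\varepsilon,\tau)=\frac1d\operatorname{Re}\frac{X+\mathrm iY}{e^{(\ell+\mathrm i(\chi+\pi))/d}-1}.$$

By conjugation, negative $\varepsilon$ account for the root with $\Omega=\chi-\pi$. Also $\Phi_d(0,\tau)=1/(d\bar t_d)$. As $d\to\infty$, $\Phi_d$ converges with all derivatives, uniformly near $(0,\tau_*)$, to

$$\Phi=\operatorname{Re}\frac{X+\mathrm iY}{\ell+\mathrm i(\chi+\pi)}.$$

By Lemma 5.2, $\Phi(\cdot,\tau_*)$ has a maximum at $0$ with negative second derivative.

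The derivative $\partial_\varepsilon\Phi_d(0,\tau)$ is affine in $\tau$. Its slope tends to $-2\pi/(\pi^2+\log^23)\ne0$, so it vanishes at some $\tau_d$ with $\tau_d\to\tau_*$. Hence there is $\varepsilon_0\in(0,1)$ such that, for all large $d$,

$$\Phi_d(\varepsilon,\tau_d)\le\frac1{d\bar t_d}\qquad(|\varepsilon|\le\varepsilon_0).$$

For all remaining pairs $(\varepsilon,\Omega)$, Lemma 5.2 and Step 2 bound the left side of (18) by $d/t'$, with a fixed $t'>t_*$. For large $d$ this is below $1/\bar t_d$. So (18) holds with $\tau=\tau_d$ and $\kappa=1/\bar t_d$, which proves sufficiency in (ii).

For necessity, note that $F(0)=1/(1+\bar t_d)$ when $\theta=1$. If $t\ge\bar t_d$, Theorem 2.3 gives a quadratic problem with $\rho(\Upsilon)\ge1$. □

## 6. Conclusion

The main theorem of [11] is the case $d=1$ of an exact description of the block triangular splitting. For SPD blocks with given spectral bounds, the nonzero eigenvalues are characterized by the two scalar conditions (8). These give the worst-case convergence region for all parameters, and show that three or more blocks admit no square-root acceleration in the worst case.

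The region was also determined for nonsymmetric positive definite blocks, for strongly monotone blocks with $\theta\ge1$, and for strongly convex blocks with $\theta=1$ and $d\ge d_0$. We have not computed $d_0$, and we make no claim of exactness for nonlinear blocks outside these ranges.
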